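\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{\Large\bf A Stein Phenomenon for Model Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model that is repeatedly refitted to its own output drifts away from the real distribution. For a continuous parameter and without further real data, the known remedy is to increase the sample size $n_t$ superlinearly in the generation $t$. We determine the growth that is necessary when any estimator may be used, provided that it is at least as accurate as maximum likelihood. For a $p$-dimensional Gaussian mean with $p\ge3$, collapse can be prevented, at two or more prescribed parameter values, if and only if
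\[
\sum_t n_t^{-3(p-2)/2}<\infty ,
\]
whereas $\sum_t n_t^{-1}<\infty$ is required for $p\le2$. The critical growth therefore drops from $t$ to $t^{2/3}$ in dimension three, and its exponent tends to zero with the dimension. The same series decides whether collapse can be prevented uniformly over all parameters when each generation may waste a number of observations that diverges arbitrarily slowly. At a fixed sample size $n$, the longest attainable lifetime is of order $n^{3(p-2)/2}$ generations, against $n$ for maximum likelihood. The lower bound covers all estimators, including randomized and time-varying ones. The upper bound is attained by multiple shrinkage, and a version of it holds in every regular exponential family with at least three parameters.
\end{abstract}

\section{Introduction}

Generative models are increasingly trained on data produced by earlier generative models. When this is repeated, the sampling errors of successive generations accumulate and the fitted model loses contact with the real distribution. This effect is called model collapse \citep{shumailov2024}, and its speed under maximum likelihood has been quantified in basic models by \citet{suresh2024}.

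Most remedies keep real data in the loop. One can accumulate all past datasets \citep{gerstgrasser2024,dey2024,barzilai2025} or add fresh real observations \citep{he2025}, and \citet{turgeman2026} characterize how quickly the fresh fraction may vanish in Gaussian estimation. The filter of \citet{han2025} stabilizes the recursion by contracting it toward a trusted reference parameter. Each of these methods needs a source of information that outlives a single generation.

In the fully synthetic setting there is no such source, and the standard remedy is to generate more data. \citet{shumailov2023} observe that superlinear growth of the sample size keeps the error of a Gaussian fit bounded. \citet{xu2025} view the sequence of estimates as a random walk. They prove that growth of order $t^{1+s}$ suffices for a broad class of unbiased or nearly unbiased estimators, and that a large bias in a persistent direction forces still faster growth. They also ask where the dividing line between collapsing and stable schedules lies. Earlier, in the literature on iterated learning, \citet{chazelle2017} obtained the rate $t^{1+s}$ for Bayesian learners of a Gaussian mean and the rate $\log t$ for a finite set of hypotheses.

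These results fix the estimator and then choose the schedule, so they do not say whether the cost belongs to the problem or to the estimator. The finite case suggests that one can economize by rounding to a fixed grid, but the error of a rounded estimator does not tend to zero. This leads to the following question:
\[
\textit{How much synthetic data is needed if no generation may give up accuracy?}
\]

We answer it exactly for the Gaussian mean. The answer depends on the dimension $p$ through the exponent
\begin{equation}\label{eq:alpha}
\alpha=\max\Big\{1,\ \frac{3(p-2)}{2}\Big\}.
\end{equation}
The change at $p=3$ has the same origin as the inadmissibility of the sample mean \citep{stein1956,james1961}. From dimension three onward, an estimator can attract its output toward selected points at no cost in risk, and under iteration this attraction traps the random walk. Our contributions are as follows.
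\begin{itemize}
\item We prove that convergence of $\sum_t n_t^{-\alpha}$ is necessary and sufficient for preventing collapse with estimators as accurate as the sample mean (Theorem~\ref{thm:main}). Superlinear growth is thus unavoidable only in dimensions one and two.
\item We prove a lower bound on the density of the random walk that uses nothing about the estimator except its risk (Theorem~\ref{thm:density}). Below the threshold, it shows that the walk is almost surely unbounded and cannot preserve even two parameter values (Theorem~\ref{thm:collapse}).
\item We construct estimators that attain the threshold while strictly dominating the sample mean (Theorem~\ref{thm:upper}). We also show that wasting $d$ observations per generation keeps every parameter within a distance of order $d^{-1/2}$ forever, in any dimension $p\ge3$, and that this order is optimal (Theorem~\ref{thm:radius}).
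\item We extend the sublinear schedules to general parametric families (Theorem~\ref{thm:general}).
\end{itemize}

Our estimators rest on the risk identity of \citet{stein1981} and on the multiple shrinkage idea of \citet{george1986}; see \citet{bhagwat2026} for recent developments. The links between Gaussian estimation, Fisher information and diffusions are due to \citet{brown1971}. Bounding a density from below through a Gaussian average of its logarithm goes back to \citet{nash1958}. To our knowledge, the exponent \eqref{eq:alpha} and the entropy argument proving its optimality are new.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:walk} explains the exponent and defines the estimators. Section~\ref{sec:threshold} states the Gaussian results, and Section~\ref{sec:general} treats general families. The proofs are in the Appendix.

\medskip\noindent\textbf{Notation.} We write $|x|$ for the Euclidean norm, $B(x,r)$ for the open ball, and $\phi_v$ for the density of $N(0,vI_p)$. The letter $Z$ denotes a standard normal vector independent of everything else. For a nonnegative integrable function $\pi$, not necessarily of mass one, $I(\pi)=\int|\nabla\pi|^2/\pi$ and $\KL(\pi\|\rho)=\int\pi\log(\pi/\rho)$. Positive constants $c$ and $C$ may change from line to line.

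\section{Preliminaries}\label{sec:prelim}

\subsection{Recursive Training Setup}

We use the fully synthetic framework of \citet{xu2025}. Put $\hth_0=\theta^\star$. At generation $t\ge0$, a dataset $\mathcal D_t$ of $n_t$ independent observations is drawn from the model with parameter $\hth_t$, and $\hth_{t+1}=\M(\mathcal D_t)$. The procedure $\M$ may be randomized, and it sees only the current dataset. We write $\PP_{\theta^\star}$ for the law of the process and set $h_t=1/n_t$. Until Section~\ref{sec:general}, the model is $N(\theta,I_p)$ with $\theta\in\R^p$. The schedule is $n_t=\lceil c_tn\rceil$, where $n$ is the number of real observations.

\begin{assumption}\label{ass:schedule}
The schedule satisfies $1=c_0\le c_1\le c_2\le\cdots$. If $p\le2$, it also satisfies $\sum_t(c_{t+1}/c_t-1)^2<\infty$.
\end{assumption}

The extra condition in low dimensions holds for all the usual schedules, such as powers of $t$ multiplied by powers of $\log t$. Following \citet{xu2025}, we say that $\M$ \emph{avoids collapse at} $\theta^\star$ if
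\begin{equation}\label{eq:avoid}
\lim_{n\to\infty}\limsup_{T\to\infty}\PP_{\theta^\star}\big(|\hth_T-\theta^\star|\ge\delta\big)=0\quad\text{for every }\delta>0.
\end{equation}
Our positive results control the whole trajectory, that is, the larger event
\[
\mathcal E(\delta)=\Big\{\sup_{t\ge1}|\hth_t-\theta^\star|\ge\delta\Big\}.
\]
Property \eqref{eq:avoid} at a single point says little, because a procedure may be drawn to that point whatever the real data were. Retaining information about the real data requires \eqref{eq:avoid} at two or more points.

\subsection{Accuracy of a Single Generation}

On $m$ observations the sample mean has risk $p/m$, which is the minimax value. In the spirit of \citet{hodges1970}, we say that $\M$ has \emph{deficiency at most} $d_m\ge0$ if, for datasets $\mathcal D$ of size $m$,
\begin{equation}\label{eq:def}
\sup_{\theta\in\R^p}\E_\theta|\M(\mathcal D)-\theta|^2\le\frac pm\Big(1+\frac{d_m}{m}\Big).
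\end{equation}
For $d_m<m$ the right side is at most $p/(m-d_m)$. Such a procedure is therefore at least as accurate as the sample mean with $d_m$ observations discarded. We call $\M$ \emph{minimax} if \eqref{eq:def} holds with $d_m=0$ for all $m$, and say that it has \emph{bounded deficiency} if it holds with $\sup_md_m<\infty$.

\section{Shrinkage as a Drift in the Random Walk}\label{sec:walk}

Let $Y_t$ be the sample mean of $\mathcal D_t$. Any procedure can be written as
\begin{equation}\label{eq:walk}
Y_t=\hth_t+\sqrt{h_t}\,Z_t,\qquad \hth_{t+1}=Y_t+h_t\,g_t(Y_t,U_t).
\end{equation}
Here $U_t$ collects the residuals of $\mathcal D_t$ and any external randomness, so it is independent of $Y_t$ and of the past. One generation advances the walk by a time $h_t$, and $g_t$ acts as a drift.

The following heuristic, which is not used in the proofs, explains \eqref{eq:alpha}. The James--Stein drift $g(y)=-by/|y|^2$ is minimax for $0\le b\le2(p-2)$. For the diffusion with generator $\frac12\Delta+g\cdot\nabla$, the function $|y|^{2b-(p-2)}$ is harmonic. With $m$ observations, a walk at distance $m^{-1/2}$ from the origin should therefore escape to distance one with probability about $m^{-b+(p-2)/2}$ per generation. The usual choice $b=p-2$ minimizes the risk. The extreme choice $b=2(p-2)$ minimizes the escape probability, and gives $m^{-3(p-2)/2}$.

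To retain information we need several such traps. Let $p\ge3$. Take a set $\mathcal Z\subset\R^p$ of \emph{anchors}, weights $w_z>0$, and a constant $\lambda\ge0$. We use two cases: $\mathcal Z$ is finite and $\lambda=0$, or $\mathcal Z$ is a cubic lattice with equal weights and $\lambda>0$. For $h\ge0$ define
\[
k(u)=\int_0^\infty(2\pi s)^{-p/2}e^{-\lambda s-u/(2s)}\,ds,\qquad
\omega_h(y)=\sum_{z\in\mathcal Z}w_z\,k(|y-z|^2+h).
\]
For a dataset of size $m$ with mean $\bar x$, set
\begin{equation}\label{eq:est}
\M(\mathcal D)=\bar x+\frac1m\,G_{1/m}(\bar x),\qquad G_h=2\nabla\log\omega_h .
\end{equation}
When $\lambda=0$, the kernel $k(u)$ is proportional to $u^{1-p/2}$, and
\[
\M(\mathcal D)=\bar x-\frac{2(p-2)}m\cdot
\frac{\sum_zw_z(|\bar x-z|^2+1/m)^{-p/2}(\bar x-z)}{\sum_zw_z(|\bar x-z|^2+1/m)^{1-p/2}} .
\]

\begin{lemma}\label{lem:risk}
The risk of \eqref{eq:est} is strictly smaller than $p/m+8\lambda/m^2$ for all $\theta$ and $m$. Moreover, uniformly in $0<h\le1$, we have $|G_h|\le Ch^{-1/2}$ on $\R^p$ and, near each anchor $z$,
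\[
G_h(y)=-\frac{2(p-2)(y-z)}{|y-z|^2+h}+O\big((|y-z|^2+h)^{-1/4}\big).
\]
\end{lemma}

The heuristic concerns one radial drift that is fixed in time. A general estimator could use rotating or discontinuous drifts, moving anchors, or randomization. The main difficulty is to show that none of these does better.

\section{The Exact Sample Size Threshold}\label{sec:threshold}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:schedule}, the following are equivalent.
\begin{itemize}
\item[(a)] $\sum_tc_t^{-\alpha}<\infty$.
\item[(b)] Some procedure of bounded deficiency avoids collapse at two distinct parameters.
\item[(c)] For every finite set of parameters, some minimax procedure avoids collapse at all of them.
\item[(d)] For every nonnegative sequence $d_m\to\infty$, some procedure of deficiency at most $d_m$ satisfies
\[
\lim_{n\to\infty}\sup_{\theta^\star\in\R^p}\PP_{\theta^\star}(\mathcal E(\delta))=0\quad\text{for every }\delta>0 .
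\]
\end{itemize}
\end{theorem}

For $c_t=t^b$, the condition is $b>1$ when $p\le2$, $b>2/3$ when $p=3$, $b>1/3$ when $p=4$, and $b>1/147$ when $p=100$. Statement (b) asks only that one bit of information survive. Statement (d) asks that every parameter survive along the whole trajectory. The theorem shows that they have the same threshold.

\subsection{Collapse Below the Threshold}

For $S>0$, an \emph{$S$-block} is a run of generations $t_0,\dots,t_4$ with $h_{t_0}\le S$, where for $i=0,\dots,3$ the time $t_{i+1}$ is the first with $\sum_{t=t_i}^{t_{i+1}-1}h_t\ge S$. The block is \emph{regular} if $\sum_{t=t_0}^{t_4-1}(h_t/h_{t+1}-1)^2\le1$. This holds in particular if $h_{t_0}\le2h_{t_4}$.

\begin{theorem}\label{thm:density}
Consider a regular $S$-block of a nondecreasing schedule, on which the deficiency is at most $d$. Let $\hth_{t_0}$ have any distribution, and suppose that $\PP(|\hth_t|\le R)\ge a>0$ for $t_0\le t<t_1$. Then the density $\rho_{t_4}$ of $Y_{t_4}$ satisfies, for all $x\in\R^p$,
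\[
\rho_{t_4}(x)\ge a\,S^{-p/2}\Big(\frac{h_{t_4}}S\Big)^{\alpha-1}
\exp\Big\{-C\Big(1+dS+\frac{R^2+|x|^2}S\Big)\Big\},
\]
where $C$ depends only on $p$.
\end{theorem}

At sample size $m$, a $1$-block lasts about $4m$ generations. Theorem~\ref{thm:density} therefore says that probability leaks to every location at a rate of at least $cm^{-\alpha}$ per generation. Its proof compares the walk with a faster heat flow $\pi_t$, into which a copy of the current law is injected at each generation, and tracks $\int\pi_t\log(\pi_t^4/\rho_t)$. With the power four, the entropy produced by the heat flow exactly pays for the strongest drift that \eqref{eq:def} allows.

\begin{theorem}\label{thm:collapse}
Under Assumption~\ref{ass:schedule}, suppose that either
\begin{itemize}
\item[(i)] $\sum_tc_t^{-\alpha}=\infty$ and $\M$ has bounded deficiency, or
\item[(ii)] $c_t=t^b$ for $t\ge1$, with $0<b<1/\alpha$, and $\M$ has deficiency $d_m=o(\log^2m)$.
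\end{itemize}
Then for every $n$, all $\theta\ne\theta'$ and all $0<\delta\le|\theta-\theta'|/2$,
\begin{equation}\label{eq:twopoint}
\limsup_{T\to\infty}\Big[\PP_\theta\big(|\hth_T-\theta|\ge\delta\big)+\PP_{\theta'}\big(|\hth_T-\theta'|\ge\delta\big)\Big]\ge1 .
\end{equation}
If the laws of $\hth_T$ are tight under both $\PP_\theta$ and $\PP_{\theta'}$, their total variation distance tends to zero. In case (i), $\sup_t|\hth_t|=\infty$ almost surely for every $\theta^\star$.
\end{theorem}

The value one in \eqref{eq:twopoint} is what a fair guess between $\theta$ and $\theta'$ achieves without any data. Case (ii) shows that the critical exponent is unchanged under a considerably weaker accuracy requirement. The proof also allows the estimator to depend on $t$ and $n$.

\subsection{Shrinkage Attains the Threshold}

The next result holds for any nondecreasing sequence of sample sizes. Write $Q=\sum_{t\ge0}n_t^{-\alpha}$.

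\begin{theorem}\label{thm:upper}
Let $p\ge3$.
\begin{itemize}
\item[(1)] Let $\mathcal Z$ be finite and $\lambda=0$. For each $\delta>0$ there is $C$ such that the minimax procedure \eqref{eq:est} satisfies $\PP_z(\mathcal E(\delta))\le CQ$ for all $z\in\mathcal Z$.
\item[(2)] For $0<\delta\le R$ there are a minimax procedure of the form \eqref{eq:est} and $\eta>0$ such that $Q\le\eta$ implies
\[
\sup_{|\theta^\star|\le R}\PP_{\theta^\star}(\mathcal E(\delta))\le\exp\Big\{-\frac{(p-2)\delta^2}{40R^2}\Big\}.
\]
\item[(3)] For $\delta,d>0$ there are a procedure of the form \eqref{eq:est} with deficiency at most $d$ and $\eta>0$ such that $Q\le\eta$ implies
\[
\sup_{\theta^\star\in\R^p}\PP_{\theta^\star}(\mathcal E(\delta))\le\frac4{d\delta^2}.
\]
\end{itemize}
\end{theorem}

In parts (2) and (3) the true parameter need not be an anchor: the walk is captured by a nearby anchor before it has moved far. Part (2) improves with the dimension. An estimator that strictly dominates the sample mean on all of $\R^p$ preserves every point of a ball of radius $R$ up to an error of order $R/\sqrt p$. In part (3) the error is of order $d^{-1/2}$ whatever the dimension, and the next theorem shows that this order cannot be improved.

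\begin{theorem}\label{thm:radius}
Let $p\ge3$, $c_t\le c_{t+1}\le2c_t$ and $\sum_tc_t^{-1}=\infty$. Every procedure of deficiency at most $d$, where $d>0$, satisfies
\[
\liminf_{n\to\infty}\sup_{\theta^\star\in\R^p}\PP_{\theta^\star}\Big(\mathcal E\Big(\frac1{25\sqrt d}\Big)\Big)\ge\frac12 .
\]
\end{theorem}

In particular, the sequence $d_m\to\infty$ in Theorem~\ref{thm:main}(d) cannot be replaced by a constant. Our bounds also determine how long recursive training can last when the sample size does not grow at all.

\begin{corollary}\label{cor:life}
Let $p\ge3$ and $n_t\equiv n$. The bounds in Theorem~\ref{thm:upper}(2) and (3) hold for the event $\{\max_{t\le T}|\hth_t-\theta^\star|\ge\delta\}$ whenever $T<\eta n^{3(p-2)/2}$. Conversely, if a procedure of deficiency at most $d$ satisfies $\PP_{\theta^\star}(\max_{t\le T}|\hth_t-\theta^\star|\le\delta)\ge a>0$ for some $\theta^\star$, then $T\le Cn^{3(p-2)/2}$, where $C$ depends only on $(p,d,\delta,a)$.
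\end{corollary}

\section{Is Superlinear Growth Needed in Other Families?}\label{sec:general}

The trapping mechanism is local, and it does not require Gaussian data.

\begin{assumption}\label{ass:general}
The parameter set $\Theta\subset\R^p$ is open, and there is a statistic $f(x)\in\R^p$ with $\E_\theta f(x)=\theta$. Its covariance $\Sigma(\theta)$ is positive definite and locally Lipschitz, and each of its moments is locally bounded in $\theta$.
\end{assumption}

Assumption~\ref{ass:general} holds for every minimal regular exponential family in its mean parametrization. Examples are categorical distributions and Gaussian distributions with unknown mean and covariance. The average $\bar f$ is then the maximum likelihood estimator, and its risk under the Fisher information loss $|\Sigma(\theta)^{-1/2}(\cdot-\theta)|^2$ is $p/m$. Like $\bar f$, our estimator may fall outside $\Theta$. If it does, the recursion stops and we count this as part of $\mathcal E(\delta)$.

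\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{ass:general} holds with $p\ge3$. For every compact $\Theta_0\subset\Theta$ and all $\delta,\epsilon>0$, there are a procedure $\M$ and $\eta>0$ with the following properties.
\begin{itemize}
\item[(1)] $\E_\theta|\Sigma(\theta)^{-1/2}(\M(\mathcal D)-\theta)|^2\le p/m+O(m^{-2})$, uniformly on compact subsets of $\Theta$.
\item[(2)] For every nondecreasing schedule with $Q\le\eta$, we have $\sup_{\theta^\star\in\Theta_0}\PP_{\theta^\star}(\mathcal E(\delta))\le\epsilon$.
\end{itemize}
\end{theorem}

Thus, in all these families and for large $n$, any schedule $c_t=t^b$ with $b>2/(3(p-2))$ meets a prescribed tolerance forever, at the price of a bounded number of observations per generation.

Two limitations should be noted. The converse is proved for the Gaussian mean, which shows that the exponent is optimal for the class covered by Assumption~\ref{ass:general}; we do not prove it for each family separately. We also do not quantify $\eta$, so the sample size $n$ needed in these results may grow quickly with $p$ and $1/\delta$.

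\newpage
\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}
\section*{\LARGE Appendix}

When a single step is under discussion, we write $h=h_t$ and $h'=h_{t+1}\le h$. Besides the chain rule, convexity and data processing for relative entropy, we use the following standard facts.
\begin{enumerate}
\item If $Y\sim N(\theta,hI_p)$ and $g$ is smooth and bounded with bounded derivative, then $\E|Y+hg(Y)-\theta|^2=ph+h^2\E[2\dv g(Y)+|g(Y)|^2]$ \citep{stein1981}.
\item Fisher information is convex and homogeneous of degree one. It is therefore subadditive and does not increase under convolution. De Bruijn's identity states that $\frac d{dv}\int(\pi*\phi_v)\log(\pi*\phi_v)=-\frac12I(\pi*\phi_v)$ \citep{stam1959}.
\item If $\gamma$ is a normal density with covariance $I_p$ and $\pi$ is a probability density, then $\KL(\pi\|\gamma)\le\frac12\int\pi|\nabla\log(\pi/\gamma)|^2$ \citep{gross1975}.
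\end{enumerate}

\section{Proof of Lemmas}

\pf{Proof of Lemma~\ref{lem:risk}.}
We have $k(|y|^2+h)=\int_0^\infty e^{-\lambda s-h/(2s)}\phi_s(y)\,ds$. The heat equation and integration by parts give
\[
\tfrac12\Delta_y\,k(|y|^2+h)=\int_0^\infty\Big(\lambda-\frac h{2s^2}\Big)e^{-\lambda s-h/(2s)}\phi_s(y)\,ds .
\]
For $\lambda>0$ the kernel and its derivatives decay exponentially in $|y|$, so lattice sums can be differentiated termwise. Hence
\begin{equation}\label{eq:pde}
\Delta\omega_h<2\lambda\omega_h\ \text{ for }h>0,\qquad \Delta\omega_0=2\lambda\omega_0\ \text{ off }\mathcal Z .
\end{equation}
Since $2\dv G_h+|G_h|^2=4\Delta\omega_h/\omega_h$, the risk bound follows from Fact 1.

From $0\le1-e^{-\lambda s}\le(\lambda s)^{1/4}$ we obtain, for a constant $b_p>0$ and bounded $u$,
\[
k(u)=b_pu^{1-p/2}\big(1+O(u^{1/4})\big),\qquad k'(u)=-\tfrac{p-2}2\,b_pu^{-p/2}\big(1+O(u^{1/4})\big).
\]
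Near $z$, the other anchors contribute $O(1)$ to $\omega_h$ and $\nabla\omega_h$. This gives the expansion. Away from the anchors, $G_h$ is bounded uniformly in $h\in[0,1]$, by the explicit formula in the finite case and by periodicity in the lattice case. Hence $|G_h|\le Ch^{-1/2}$. \done

The next lemma is the identity of \citet{brown1971} in the form that we need.

\begin{lemma}\label{lem:brown}
Suppose that $y+hg(y,U)$ has risk at most $ph+pdh^2$ at every $\theta$. Let $\pi=\nu*\phi_h$ for a measure $\nu$ of finite mass $M$, and let $s=\nabla\log\pi$. Then
\[
\int\pi\,\E_U|g-s|^2\le I(\pi)+pdM,\qquad \int\pi\,\E_U|g|^2\le4I(\pi)+2pdM .
\]
\end{lemma}

\pf{Proof of Lemma~\ref{lem:brown}.}
By homogeneity take $M=1$. Let $\theta\sim\nu$ and $Y=\theta+\sqrt hZ$, so that $\E[\theta-Y\mid Y]=hs(Y)$. The Bayes risk equals $ph+h^2\E[|g|^2-2g\cdot s]$, and hence $\E[|g|^2-2g\cdot s]\le pd$. Adding $\E|s|^2=I(\pi)$ gives the first bound. The second follows from $|g|^2\le2|g-s|^2+2|s|^2$. \done

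\begin{lemma}\label{lem:mix}
Let $(A,\epsilon)$ be random, with $A\in\R^p$, $\E|A|^4<\infty$ and $0\le\epsilon\le1/2$. Let $\xi=A+\sqrt{1-\epsilon}\,Z$. For every $z\in\R^p$,
\[
\KL\big(\mathrm{Law}(\xi)\,\|\,N(z,I_p)\big)\le\tfrac12|\E A-z|^2+C\,\E\big(|A|^4+\epsilon^2\big),
\]
where $C$ depends only on $p$.
\end{lemma}

\pf{Proof of Lemma~\ref{lem:mix}.}
Since $\E\xi=\E A$, the left side equals $\frac12|\E A-z|^2$ plus its value at $z=\E A$. Put $\mu(\xi)=\E[A-\E A\mid\xi]$. The gradient of the log density ratio of $\xi$ with respect to $N(\E A,I_p)$ is
\[
\E\Big[-\frac{\xi-A}{1-\epsilon}+\xi-\E A\,\Big|\,\xi\Big]=\mu(\xi)-\E\Big[\frac{\epsilon Z}{\sqrt{1-\epsilon}}\,\Big|\,\xi\Big].
\]
By Fact 3, the value at $z=\E A$ is at most $\E|\mu|^2+2p\E\epsilon^2$.

Let $(A',\epsilon')$ be an independent copy of $(A,\epsilon)$. Let $\gamma,\gamma'$ be the two corresponding normal densities, and put $H^2=\int(\sqrt\gamma-\sqrt{\gamma'})^2$. Then
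\[
\E|\mu|^2=\tfrac12\E\Big[(A-A')\cdot\int\mu\,(\gamma-\gamma')\Big],\qquad
\Big|\int\mu\,(\gamma-\gamma')\Big|\le H\Big(2\int|\mu|^2(\gamma+\gamma')\Big)^{1/2}.
\]
The Cauchy--Schwarz inequality now gives $\E|\mu|^2\le\E[|A-A'|^2H^2]$. Finally,
\[
H^2\le\KL(\gamma\|\gamma')\le C\big(|A-A'|^2+(\epsilon-\epsilon')^2\big),
\]
so $\E|\mu|^2\le C\E(|A|^4+\epsilon^4)$. \done

The last two lemmas concern a Markov chain that moves from $Y_t=y$ to
\begin{equation}\label{eq:step}
Y_{t+1}=y+hG_h(y)+\sqrt{h'}\,\zeta ,
\end{equation}
where $1\ge h_0\ge h_1\ge\cdots$ and $\zeta$ is centered, with a law that may depend on $(t,y)$.

\begin{lemma}\label{lem:trap}
Let $p\ge3$ and $q=2\alpha=3(p-2)$. Suppose that, whenever $r=|y|\le r_1$,
\begin{gather*}
|G_h(y)|\le C_0\{(r^2+h)^{-1/2}+h^{-1/4}\},\qquad G_h(y)\cdot y\le-2(p-2)+C_0(r^{1/2}+\sqrt h/r),\\
\|\mathrm{Cov}(\zeta)-I_p\|\le C_0(r+\sqrt h),\qquad \E|\zeta|^{q+1}\le C_0 .
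\end{gather*}
Then there are $r_*,C>0$, depending only on $(p,C_0,r_1)$, such that for all $r_0\le r_*$, $\tau$ and $y$,
\[
\PP\Big(\sup_{t\ge\tau}|Y_t|>r_0\,\Big|\,Y_\tau=y\Big)\le Cr_0^{-q}\Big(|y|^q+\sum_th_t^\alpha\Big).
\]
\end{lemma}

\pf{Proof of Lemma~\ref{lem:trap}.}
Let $\mathcal L_0=\frac12\Delta-2(p-2)r^{-2}y\cdot\nabla$, so that $\mathcal L_0r^j=\frac12j(j-q)r^{j-2}$. Put $V_1=r^q/(1+r^{1/4})$ and $V_2=r^{q-1}$. Since $q\ge3$,
\[
\mathcal L_0V_1=-\tfrac18\big(q+\tfrac14\big)r^{q-7/4}+O(r^{q-3/2}),\qquad \mathcal L_0V_2\le-r^{q-3}.
\]
Let $(V,j)$ be $(V_1,q)$ or $(V_2,q-1)$. The function $V$ is radially increasing and is subharmonic near the origin. Its derivatives of order $i\le3$ are bounded by $Cr^{j-i}$. Treating $|\xi|\le r/2$ and $|\xi|>r/2$ separately, the remainder in the second order Taylor expansion of $V(y+\xi)$ is at most $C(r^{j-3}|\xi|^3+|\xi|^{j+1}/r)$.

Take $\xi=hG_h(y)+\sqrt{h'}\zeta$, and let $r$ be small with $r\ge\sqrt h$. The expected remainder is at most $Ch^{3/2}r^{j-3}$, and $|hG_h|^2\le Ch^{3/2}/r$. Using the hypotheses and $h'\Delta V\le h\Delta V$, we get
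\[
\E V(y+\xi)-V(y)\le h\big\{\mathcal L_0V(y)+Cr^{j-3/2}+C\sqrt h\,r^{j-3}\big\}.
\]
Hence there are $K$, $r_*$ and $C_1$ such that, for $K\sqrt h\le r\le r_*$, the expected increment of $V_1$ is at most $C_1h^{3/2}r^{q-3}$ and that of $V_2$ is at most $-\frac12hr^{q-3}$. The function $V^h=V_1+2C_1\sqrt h\,V_2$ therefore has nonpositive expected increment in this range. For $r<K\sqrt h$ and $r\le r_*$, we have directly $\E V^h(y+\xi)\le Ch^{q/2}=Ch^\alpha$. Since $V^{h'}\le V^h$, it follows that
\[
\E\big[V^{h_{t+1}}(Y_{t+1})\mid Y_t\big]\le V^{h_t}(Y_t)+Ch_t^\alpha\quad\text{when }|Y_t|\le r_* .
\]
Stop the chain when $|Y_t|$ first exceeds $r_0$. At that time $V^{h_t}\ge r_0^q/2$, while initially $V^{h_\tau}(y)\le C(|y|^q+h_\tau^\alpha)$. Optional stopping proves the claim. \done

\begin{lemma}\label{lem:exit}
Let $\mathcal O$ be a bounded open set containing finitely many anchors. Let $\mathcal K$ be its closure with the open balls of radius $r$ around these anchors removed. Suppose that, uniformly on $\mathcal K$ as $h\to0$, $G_h\to G_0$ and $\mathrm{Cov}(\zeta)\to\Sigma(y)$ with continuous limits, and that $\E|\zeta|^3$ is bounded. Let $W\ge0$ have bounded derivatives of orders one to three, with $W\ge1$ outside $\mathcal O$ and
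\[
\mathcal LW:=\tfrac12\mathrm{tr}(\Sigma\nabla^2W)+G_0\cdot\nabla W<0\quad\text{on }\mathcal K .
\]
Then, for small $h_0$, the probability that the chain leaves $\mathcal O$ before entering one of the balls is at most $\E W(Y_0)+Ch_0$.
\end{lemma}

\pf{Proof of Lemma~\ref{lem:exit}.}
By Taylor's theorem, the expected increment of $W$ from $y\in\mathcal K$ is at most $h\{\mathcal LW(y)+o(1)\}+C(h-h')$. As $\mathcal K$ is compact, this is at most $C(h-h')$ for small $h$. Stop at the first exit from $\mathcal O\cap\mathcal K$ and sum over $t$. \done

\section{Proof of Theorems}

Theorem~\ref{thm:main} is proved after Theorems~\ref{thm:density}--\ref{thm:upper}, on which it depends.

\pf{Proof of Theorem~\ref{thm:density}.}
We use only the recursion \eqref{eq:walk} and the risk bound $ph_t+pdh_t^2$. Dividing all vectors by $\sqrt S$ replaces $(h_t,d)$ by $(h_t/S,dS)$, so we may take $S=1$. We also take $t_0=0$. Constants depend only on $p$.

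Let $\rho_t$ be the density of $Y_t$. It is a Gaussian mixture, so $|\log\rho_t|$ grows at most quadratically, and all integrals below are finite. Regularity gives $h_t\le2h_{t+1}$. For $\tau\le t\le t_2$ put $v_{\tau,t}=3(h_\tau+\dots+h_t)\le15$. Comparison with an integral gives, for $\beta>0$,
\begin{equation}\label{eq:sum}
\sum_{\tau\le t}h_\tau v_{\tau,t}^{-\beta}\le h_t^{1-\beta}+\int_{h_t}^5u^{-\beta}\,du .
\end{equation}
For $\tau<t_1$, let $\nu_\tau$ be the law of $\hth_\tau$ given $|\hth_\tau|\le R$. Define
\[
\pi_t=\sum_{\tau\le t,\ \tau<t_1}h_\tau\,\nu_\tau*\phi_{v_{\tau,t}},\qquad
F_t(\pi)=\int\pi\log\frac{\pi^4}{\rho_t}=\KL(\pi\|\rho_t)+3\int\pi\log\pi .
\]
Let $\pi_t^-$ be the same sum without the term $\tau=t$. Then $\pi_0^-=0$ and $\pi_{t+1}^-=\pi_t*\phi_{3h_{t+1}}$, and all these functions have mass at most $2$. Write $I_t=I(\pi_t)$. By Fact 2 and \eqref{eq:sum},
\begin{equation}\label{eq:fisher}
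I_t\le p\{1+\log(5/h_t)\},\qquad I_t\le I(\pi_t^-)+p .
\end{equation}
Finally, put $\Gamma=\log(1/a)+(\alpha-1)\log(1/h_{t_4})$.

\pf{Step 1: Injecting mass.}
For $t<t_1$ we have $\pi_t=\pi_t^-+h\psi$ with $\psi=\nu_t*\phi_{3h}$. Convexity of $u\mapsto u\log u$ and Jensen's inequality give
\[
F_t(\pi_t)-F_t(\pi_t^-)\le h\Big\{4+\int\psi\log\frac{\pi_t^4}{\rho_t}\Big\}
\le h\Big\{4+\KL(\psi\|\rho_t)+\log\int\pi_t^4\Big\}.
\]
Since $\rho_t\ge a\,\nu_t*\phi_h$, we have $\KL(\psi\|\rho_t)\le\log(1/a)+\KL(\phi_{3h}\|\phi_h)\le\log(1/a)+p$.

Next, $\|\phi_v\|_{L^4}\le v^{-3p/8}$. Apply Minkowski's inequality and \eqref{eq:sum} with $\beta=3p/8$. This gives $\|\pi_t\|_{L^4}\le C$ for $p\le2$, and $\|\pi_t\|_{L^4}\le Ch^{1-3p/8}$ for $p\ge3$. In both cases $\int\pi_t^4\le Ch^{1-\alpha}$. Therefore
\begin{equation}\label{eq:inject}
F_t(\pi_t)-F_t(\pi_t^-)\le h_t(C+\Gamma)\quad\text{for }t<t_1 .
\end{equation}
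For $t\ge t_1$ the left side is zero.

\pf{Step 2: Passing to the next generation.}
Let $t<t_2$ and $s=\nabla\log\pi_t$. After normalization, $\pi_t$ is a mixture of laws $N(\mu,vI_p)$ with $v\ge3h$. Draw a component $(\mu,v)$, draw $Y$ from it, and set
\[
Y'=Y+\sqrt{h'}\big(A+\sqrt{1-\epsilon}\,Z\big),\qquad A=\frac{\sqrt{h'}(Y-\mu)}v,\qquad \epsilon=\frac{h'}v\le\frac13 .
\]
Given the component, $Y'$ is normal with mean $\mu$ and variance $v(1+\epsilon)^2+h'(1-\epsilon)=v+3h'$. So this transition maps $\pi_t$ to $\pi_{t+1}^-$. Moreover, $\E[A\mid Y]=-\sqrt{h'}\,s(Y)$ and $\E[|A|^4+\epsilon^2\mid\mu,v]\le Ch^2/v^2$.

The true transition, from $y$ to $y+hg_t(y,U)+\sqrt{h'}Z$, maps $\rho_t$ to $\rho_{t+1}$. Compare the two transitions by the chain rule and data processing, and move the average over $U$ outside by convexity. Lemma~\ref{lem:mix}, applied conditionally on $Y$, gives
\[
\KL(\pi_{t+1}^-\|\rho_{t+1})-\KL(\pi_t\|\rho_t)\le\frac1{2h'}\int\pi_t\,\E_U|h's+hg_t|^2+Ch^2\sum_{\tau\le t}h_\tau v_{\tau,t}^{-2}.
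\]
The last term is at most $Ch$ by \eqref{eq:sum}. For the first term,
\[
|h's+hg_t|^2\le\tfrac32(h+h')^2|s|^2+3h^2|g_t-s|^2\le6h^2|s|^2+3h^2|g_t-s|^2 .
\]
By Lemma~\ref{lem:brown}, that term is at most
\[
\frac{h^2}{2h'}(9I_t+6pd)\le\tfrac92hI_t+9(h-h')I_t+6pdh .
\]
On the other hand, Fact 2 and \eqref{eq:fisher} give
\[
3\int\pi_{t+1}^-\log\pi_{t+1}^--3\int\pi_t\log\pi_t=-\frac32\int_0^{3h'}I(\pi_t*\phi_v)\,dv\le-\tfrac92h'(I_{t+1}-p).
\]
Adding the two estimates yields
\begin{equation}\label{eq:transport}
F_{t+1}(\pi_{t+1}^-)-F_t(\pi_t)\le\tfrac92(h_tI_t-h_{t+1}I_{t+1})+9(h_t-h_{t+1})I_t+C(1+d)h_t .
\end{equation}

\pf{Step 3: Summation.}
The first term on the right of \eqref{eq:transport} telescopes, and $h_0I_0\le p$. By \eqref{eq:fisher}, the second terms sum to at most $9p\int_0^1\{1+\log(5/u)\}\,du$. Let $M\in[1,2]$ be the mass of $\pi_{t_2}$. From \eqref{eq:inject} and \eqref{eq:transport},
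\[
F_{t_2}(\pi_{t_2})\le M\Gamma+C(1+d).
\]
Also $\int\pi_{t_2}\log\pi_{t_2}\ge\int\pi_{t_2}\log\phi_1\ge-C(1+R^2)$. Hence $M^{-1}\int\pi_{t_2}\log\rho_{t_2}\ge-\Gamma-C(1+d+R^2)$. The left side is an average over Gaussian components. So there are $|\mu|\le R$ and $v\in[3,15]$ with
\begin{equation}\label{eq:gavg}
(\phi_v*\log\rho_{t_2})(\mu)\ge-\Gamma-C(1+d+R^2).
\end{equation}

\pf{Step 4: Moving the Gaussian.}
Let $v_*=\sum_{t=t_3}^{t_4-1}h_t\in[1,2]$. Move $(\mu_t,v_t)$ along a straight line from $(\mu,v)$ at time $t_2$ to $(x,v_*)$ at time $t_3$, with increments proportional to $h_t$. Let $\gamma_t$ be the density of $N(\mu_t,v_tI_p)$. Since $v_t\in[1,15]$, the transition from $y$ to $y+b(y)+\sqrt{h'}Z$, with
\[
b(y)=\mu_{t+1}-\mu_t+\Big(\sqrt{(v_{t+1}-h')/v_t}-1\Big)(y-\mu_t),
\]
is well defined and maps $\gamma_t$ to $\gamma_{t+1}$. We have $\int\gamma_t|b|^2\le Ch^2(1+|x-\mu|^2)$. Lemma~\ref{lem:brown} gives $\int\gamma_t\E_U|g_t|^2\le C(1+d)$. As in Step 2,
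\[
\KL(\gamma_{t+1}\|\rho_{t+1})-\KL(\gamma_t\|\rho_t)\le\frac1{2h'}\int\gamma_t\,\E_U|b-hg_t|^2\le Ch(1+d+R^2+|x|^2).
\]
The entropies of the $\gamma_t$ are bounded. Summing and using \eqref{eq:gavg}, we obtain
\begin{equation}\label{eq:gavg2}
(\phi_{v_*}*\log\rho_{t_3})(x)\ge-\Gamma-C(1+d+R^2+|x|^2).
\end{equation}

\pf{Step 5: From an average to a point.}
Fix $z$ and let $Y\sim N(z,hI_p)$. Then
\[
\rho_{t+1}(z)=\E\Big[\rho_t(Y)\,\frac{\phi_{h'}(Y+hg_t(Y,U)-z)}{\phi_h(Y-z)}\Big].
\]
Take logarithms, and apply Jensen's inequality and the risk bound at $\theta=z$. This gives
\[
\log\rho_{t+1}(z)\ge(\phi_h*\log\rho_t)(z)-\frac p2\Big(\frac h{h'}-1-\log\frac h{h'}\Big)-\frac{pdh^2}{2h'} .
\]
The subtracted terms are together at most $\frac p4(h/h'-1)^2+pdh$. By regularity, their sum over $t_3\le t<t_4$ is at most $C(1+d)$. Iterating, we get $\log\rho_{t_4}\ge\phi_{v_*}*\log\rho_{t_3}-C(1+d)$. Together with \eqref{eq:gavg2}, this proves the theorem. \done

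\pf{Proof of Theorem~\ref{thm:collapse}.}
Fix $n$. Integrating the bound of Theorem~\ref{thm:density} over $x$ gives at least $a\kappa$, where
\[
\kappa=(h_{t_4}/S)^{\alpha-1}\exp\{-C'(1+dS+R^2/S)\}
\]
and $C'$ depends only on $p$.

\pf{Step 1: A criterion for forgetting.}
Suppose that for every $R$ there are disjoint regular blocks with $\sum\kappa=\infty$. Let $\mu_t,\mu_t'$ be the laws of $\hth_t$ under $\PP_\theta,\PP_{\theta'}$. Their total variation distance $D_t$ is nonincreasing. We claim that there are no $a,R>0$ such that both parts $(\mu_t-\mu_t')^\pm$ give mass at least $a$ to $B(0,R)$ for all large $t$.

Assume otherwise, and take a late block. Run the recursion from the two laws $(\mu_{t_0}-\mu_{t_0}')^\pm/D_{t_0}$, and call the resulting laws $\sigma_t^\pm$. Then $\mu_t-\mu_t'=D_{t_0}(\sigma_t^+-\sigma_t^-)$, so $\sigma_t^\pm\ge(\mu_t-\mu_t')^\pm$. Theorem~\ref{thm:density} thus applies to both runs, and the two densities of $Y_{t_4}$ share a common part of mass at least $a\kappa$. Hence $D_{t_4+1}\le(1-a\kappa)D_{t_0}$. Since $\sum\kappa=\infty$, we get $D_t\to0$, which contradicts $D_t\ge a$.

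If \eqref{eq:twopoint} failed, then for some $a>0$ and all large $t$ we would have $\mu_t(B)+\mu_t'(B')\ge1+a$, where $B=B(\theta,\delta)$ and $B'=B(\theta',\delta)$ are disjoint. Then $(\mu_t-\mu_t')(B)\ge a$ and $(\mu_t'-\mu_t)(B')\ge a$, contradicting the claim. If the laws were tight and $D_t\ge2a$ for all $t$, a ball outside which both laws have mass at most $a$ would also contradict the claim.

\pf{Step 2: Blocks in case (i).}
Here $\sum h_t=\infty$, so the generations can be partitioned into consecutive $1$-blocks. Each block contributes at most $9h_{t_0}^{\alpha-1}$ to the divergent series $\sum h_t^\alpha$. If $p\ge3$, the contributions of the blocks with $h_{t_0}>2h_{t_4}$ are dominated by a convergent geometric series. The other blocks are regular, and over them
\begin{equation}\label{eq:blocks}
\sum h_{t_4}^{\alpha-1}=\infty .
\end{equation}
If $p\le2$, note that $n_{t+1}/n_t-1\le(c_{t+1}/c_t-1)+1/n_t$, and that the left side is nonzero at most once for each value of $n_t$. By Assumption~\ref{ass:schedule}, $\sum(n_{t+1}/n_t-1)^2<\infty$. So all late blocks are regular, and \eqref{eq:blocks} holds because $\alpha=1$. As the deficiency is bounded, $\sum\kappa=\infty$ in both cases.

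\pf{Step 3: Blocks in case (ii).}
Given $R$, choose $\gamma>0$ with $C'\gamma R^2<1-b\alpha$. For large $T$, put $S=1/(\gamma\log T)$. The interval $[T,2T)$ contains at least $cT^{1-b}$ disjoint $S$-blocks, which are regular because $2^b<2$. On them $dS=o(\log T)$. Their values of $\kappa$ therefore sum to at least $T^{1-b\alpha-C'\gamma R^2-o(1)}$. Letting $T$ run through the powers of two gives $\sum\kappa=\infty$.

\pf{Step 4: Unboundedness in case (i).}
Fix $R$, and let $d$ bound the deficiency. Let $\vartheta\sim N(x_0,(1-h)I_p)$ and $Y=\vartheta+\sqrt hZ$, so that $Y\sim N(x_0,I_p)$. The risk bound gives $\E|Y+hg_t(Y,U)-x_0|^2\le2p(2+d)$. Choose $x_0$, and then $R'$, large in terms of $(p,d,R)$. By Chebyshev's inequality and $\phi_1\le1$,
\[
\int_{|y|\le R'}\PP\big(|y+hg_t(y,U)|>R\big)\,dy\ge\tfrac12\quad\text{for every }t .
\]
Now suppose that $\PP(\max_{t\le T}|\hth_t|\le R)\ge a>0$, and take a regular $1$-block with $t_4<T$. The process conditioned on $\max_{t\le t_0}|\hth_t|\le R$ satisfies the hypothesis of Theorem~\ref{thm:density}. By the last display, it has $|\hth_{t_4+1}|>R$ with probability at least $cah_{t_4}^{\alpha-1}$, where $c=c(p,d,R)$. Multiplying over disjoint blocks of this kind,
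\begin{equation}\label{eq:survive}
a\le\exp\Big\{-ca\sum h_{t_4}^{\alpha-1}\Big\}.
\end{equation}
By \eqref{eq:blocks}, this fails for large $T$. Hence $\PP(\sup_t|\hth_t|\le R)=0$ for every $R$. \done

\pf{Proof of Theorem~\ref{thm:upper}.}
The claims about risk follow from Lemma~\ref{lem:risk}. The sample means satisfy \eqref{eq:step} with $\zeta=Z$, and by Lemma~\ref{lem:risk} we may apply Lemma~\ref{lem:trap} around each anchor. Also $|\hth_{t+1}-Y_t|\le C\sqrt{h_0}$ and $h_0\le Q^{1/\alpha}$. It therefore suffices to control $(Y_t)$ for small $Q$.

For part (1), apply Lemma~\ref{lem:trap} with $r_0=\min(r_*,\delta/2)$ and use $\E|Y_0-z|^q\le CQ$. When $Q$ is not small, the bound holds after enlarging $C$. We prove parts (2) and (3) together.

\pf{Step 1: Choice of anchors.}
Let $\ell>0$ be small. For part (3), take $\lambda=pd/8$, $\mathcal Z=\ell\mathbb Z^p$ and $w\equiv1$. For part (2), take $\lambda=0$, $\mathcal Z=\ell\mathbb Z^p\cap B(0,1/\ell)$ and $w(z)=(L^2+|z|^2)^{-(p+2)/2}$ with $L=4R$. In both cases put $w_z=\ell^pw(z)$ and
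\[
\bar\omega(y)=\int k(|y-z|^2)w(z)\,dz .
\]
In part (3), $\bar\omega=1/\lambda$. In part (2), $\bar\omega$ is proportional to $(L^2+|y|^2)^{1-p/2}$, because this function vanishes at infinity and has Laplacian $-p(p-2)L^2w$.

Call the cubes $z+[-\ell/2,\ell/2]^p$, $z\in\ell\mathbb Z^p$, cells. As $\ell\to0$, uniformly on compact sets,
\begin{equation}\label{eq:riemann}
\omega_0\ge\bar\omega-o(1)\ \text{ everywhere},\qquad \omega_0\le\bar\omega+o(1)\ \text{ on the faces of the cells}.
\end{equation}
To see this, cap the kernel at $k(\varepsilon^2)$. The Riemann sums of the capped kernel converge uniformly on compact sets, and capping lowers the integral by $O(\varepsilon^2)$. A point of a face is at distance at least $\ell/2$ from every anchor, so at such a point capping lowers the sum by $O((\varepsilon+\ell)^2)$. Letting $\varepsilon\to0$ proves \eqref{eq:riemann}.

\pf{Step 2: A bound on the exit probability.}
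Fix $x$, $0<\delta'<\delta$ and $\varepsilon>0$. Let $\chi>0$ be continuous on the closure of $B(x,\delta')$ and smooth inside, with $\Delta\chi\le4\lambda\chi$ inside and $\chi=\bar\omega^2$ on the sphere. We show that there is a ball $N$ around $x$ such that, for all small $\ell$,
\begin{equation}\label{eq:exit}
\limsup_{Q\to0}\sup_{\theta^\star\in N}\PP_{\theta^\star}(\mathcal E(\delta))\le\frac{\chi(x)}{\bar\omega(x)^2}+\varepsilon .
\end{equation}

Let $\chi_1=\chi+\gamma(\delta^2-|y-x|^2)$ with $\gamma>0$. Then $\Delta\chi_1<4\lambda\chi_1$ inside, and $\chi_1>\bar\omega^2$ on the sphere. Choose $\gamma$ small, and $N$ of radius less than $\frac12\min(\delta',\delta-\delta')$, so that $\chi_1/\bar\omega^2\le\chi(x)/\bar\omega(x)^2+\varepsilon/2$ on $N$. Let $\mathcal O$ be the interior of the union of the cells contained in $B(x,\delta')$. Put $W=\chi_1/\omega_0^2$, with $W=0$ at the anchors.

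By \eqref{eq:riemann}, for small $\ell$ we have $N\subset\mathcal O$, $W>1$ on $\partial\mathcal O$, and $W$ is at most the right side of \eqref{eq:exit} on $N$. With $\mathcal L=\frac12\Delta+2\nabla\log\omega_0\cdot\nabla$, differentiation and \eqref{eq:pde} give, off the anchors,
\[
\mathcal LW=\omega_0^{-2}\Big\{\tfrac12\Delta\chi_1-2\lambda\chi_1-\chi_1|\nabla\log\omega_0|^2\Big\}<0 .
\]

Fix $r_0\le\min(r_*,\ell/4)$ and let $r<r_0$. Multiply $W$ by a smooth cutoff that vanishes near the anchors and equals one at distance $r/2$ or more from them. Also interpolate $W$ to the constant one just outside the closure of $\mathcal O$. Lemma~\ref{lem:exit} then applies. Once the chain is within $r$ of an anchor in $\mathcal O$, we apply Lemma~\ref{lem:trap}. So the probability that $(Y_t)$ ever leaves $\mathcal O$ is at most
\[
\sup_NW+o(1)+Cr_0^{-q}(r^q+Q)\quad\text{as }Q\to0,
\]
uniformly in $\theta^\star\in N$. If the chain stays in $\mathcal O$ and $h_0$ is small, $\mathcal E(\delta)$ does not occur. Letting $Q\to0$ and then $r\to0$ proves \eqref{eq:exit}.

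\pf{Step 3: Part (3).}
Take $x=0$ and $\chi(y)=\lambda^{-2}(4+d|y|^2)/(4+d\delta'^2)$. Then $\Delta\chi\le(pd/2)\chi=4\lambda\chi$, and $\chi(0)/\bar\omega^2=4/(4+d\delta'^2)$. For $\delta'$ close to $\delta$ and small $\varepsilon$, the right side of \eqref{eq:exit} is strictly below $4/(d\delta^2)$. By periodicity we may assume that $\theta^\star$ lies in the cell of the origin, which is contained in $N$ for small $\ell$.

\pf{Step 4: Part (2).}
Let $|x|\le R$, and let $\chi$ be the harmonic extension of $\bar\omega^2$ from the sphere. Then $\chi(x)=A(\delta')$, where $A(r)$ is the mean of $\bar\omega^2$ over the sphere of radius $r$ about $x$. For $|y|\le2R=L/2$,
\[
\frac{\Delta(\bar\omega^2)}{\bar\omega^2}=-\frac{2(p-2)\{pL^2-(p-2)|y|^2\}}{(L^2+|y|^2)^2}\le-K,\qquad K=\frac{3p(p-2)}{50R^2}.
\]
By the divergence theorem, $A$ is decreasing on $[0,R]$ and
\[
r^{p-1}A'(r)\le-K\int_0^ru^{p-1}A(u)\,du\le-Kr^pA(r)/p .
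\]
Hence $\chi(x)/\bar\omega(x)^2\le\exp\{-3(p-2)\delta'^2/(100R^2)\}$. Since $3/100>1/40$, we can choose $\delta'$ and $\varepsilon$ so that the right side of \eqref{eq:exit} is strictly below the claimed bound. Cover the closed ball of radius $R$ by finitely many of the balls $N$, and take $\ell$ small enough for all of them. \done

\pf{Proof of Theorem~\ref{thm:main}.}
Clearly (c) implies (b), and (b) implies (a) by \eqref{eq:twopoint}.

\pf{Step 1: (a) implies (c) and (d).}
For $p\le2$ use the sample mean. Doob's inequality gives $\PP(\mathcal E(\delta))\le p\delta^{-2}n^{-1}\sum_tc_t^{-1}$. For $p\ge3$ we have $Q\le n^{-\alpha}\sum_tc_t^{-\alpha}\to0$, so (c) follows from Theorem~\ref{thm:upper}(1).

For (d), let $(\M_j,\eta_j)$ be given by Theorem~\ref{thm:upper}(3) with $\delta=2^{-j}$ and $d=4\cdot8^j$. The failure probability there is at most $2^{-j}$. By dominated convergence, we can choose $m_1<m_2<\cdots$ such that
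\[
d_m\ge4\cdot8^j\ \text{ for }m\ge m_j,\qquad \sum_t\min(c_t^{-\alpha},m_j^{-\alpha})<\eta_j .
\]
Use $\M_j$ on datasets of size $m\in[m_j,m_{j+1})$, and the sample mean for $m<m_1$. This procedure has deficiency at most $d_m$.

For any $n$, the generations that use $\M_j$ form a finite run with $\sum n_t^{-\alpha}<\eta_j$. Such a run is the beginning of an infinite nondecreasing schedule with $Q\le\eta_j$. So, whatever its starting point, the estimate moves by $2^{-j}$ or more during the run with probability at most $2^{-j}$. If $n\ge m_j$, a union bound gives $\sup_t|\hth_t-\theta^\star|\le2^{1-j}$ with probability at least $1-2^{1-j}$, for every $\theta^\star$.

\pf{Step 2: (d) implies (a).}
Suppose that (a) fails. By \eqref{eq:blocks}, there are $0=m_0<m_1<\cdots$ with the following property: for each $n\le j$, the regular $1$-blocks of the partition with $n_{t_4}\le m_j$ satisfy $\sum h_{t_4}^{\alpha-1}\ge e^{j^2}$. Put $d_m=j$ for $m_{j-1}<m\le m_j$, so that $d_m\to\infty$. For any procedure with this deficiency, and any $n$ and $R$,
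\[
\sum\kappa\ge\exp\{j^2-C'(1+j+R^2)\}\quad\text{for all }j\ge n .
\]
Thus $\sum\kappa=\infty$. Step 1 in the proof of Theorem~\ref{thm:collapse} gives \eqref{eq:twopoint} for every $n$, so (d) fails. \done

\pf{Proof of Theorem~\ref{thm:radius}.}
Draw $\theta^\star\sim N(0,(2/d)I_p)$. Put $\sigma=1/(32pd)$, and let $T$ be the first time with $h_0+\dots+h_T\ge\sigma$. Let $\PP^0$ and $\PP^1$ be the laws of $(\theta^\star,Y_0,\dots,Y_T)$ under the sample mean and under $\M$. Under $\PP^0$, each $Y_t$ is normal with Fisher information at most $pd/2$. The chain rule, Lemma~\ref{lem:brown} and $h_t\le2h_{t+1}$ give
\[
\KL(\PP^0\|\PP^1)\le\sum_{t<T}\frac{h_t^2}{2h_{t+1}}\,\E^0|g_t(Y_t,U)|^2\le4pd\sigma=\frac18 .
\]
By Pinsker's inequality, the total variation distance is at most $1/4$.

The Chernoff bound gives $\PP(\chi_p^2\le p/16)\le(e^{15/16}/16)^{p/2}<0.1$. So the event $|Y_T-\theta^\star|\ge(512d)^{-1/2}$ has probability at least $0.9$ under $\PP^0$, and at least $0.65$ under $\PP^1$. Since $\E|Y_T-\hth_T|^2\le p/n$ and $512<25^2$, the claim follows. \done

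\pf{Proof of Theorem~\ref{thm:general}.}
We may assume that the closed $2\delta$-neighborhood of $\Theta_0$ lies in $\Theta$.

\pf{Step 1: Construction.}
Put $\ell=\delta/(4\sqrt p)$, and let $\mathcal Z$ consist of the points of $\ell\mathbb Z^p$ within $\delta$ of $\Theta_0$. Write $|y|_z=|\Sigma(z)^{-1/2}y|$. Let $0\le\psi\le1$ be a smooth function that equals one near the origin and is supported where $|y|\le\ell/8$ and $|y|_z^2\le1/2$ for all $z\in\mathcal Z$.

For a constant $K>0$, choose a smooth, even, $\ell$-periodic function $j$ with $0\le j\le\ell^2$, $j(u)=u^2/2$ on $[0,\ell/4]$, $j'>0$ on $(0,\ell/2)$ and $j''(\ell/2)=-K$. Put $J(y)=\sum_ij(y_i)$. With $b=2(p-2)$, $\beta(u)=b(u^{-1}-u^{-3/4})$ and a constant $\Lambda>0$, define
\[
G_h(y)=-\Lambda\nabla J(y)-\sum_{z\in\mathcal Z}\psi(y-z)\,\beta(|y-z|_z^2+h)\,(y-z).
\]
The procedure is $\M(\mathcal D)=\bar f+hG_h(\bar f)$ with $h=1/m$. The constants $K$ and $\Lambda$ are chosen in Step 2. We may assume $h\le1/2$, so that $\beta\ge0$ and $\beta'\le0$ wherever $\beta$ is used.

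\pf{Step 2: Stability.}
The averages $Y_t$ of $f$ satisfy \eqref{eq:step} with $\mathrm{Cov}(\zeta)=\Sigma(y+hG_h(y))$. By Rosenthal's inequality, the moments of $\zeta$ are bounded in the region considered below. Near an anchor $z$, in the coordinates $\tilde y=\Sigma(z)^{-1/2}(y-z)$, the drift is $-\{\Lambda+\beta(|\tilde y|^2+h)\}\tilde y$. If $h_0\le\Lambda^{-4}$, the hypotheses of Lemma~\ref{lem:trap} therefore hold with constants free of $K$ and $\Lambda$. So there is $r\in(0,\ell/8)$, also free of $K$ and $\Lambda$, such that a chain within $r$ of $z$ ever leaves $B(z,\ell/8)$ with probability at most $\epsilon/4+CQ$.

Let $x$ be a lattice point nearest to $\theta^\star\in\Theta_0$; only finitely many $x$ occur. Let $\mathcal O=x+(-3\ell/2,3\ell/2)^p$, which lies in $B(\theta^\star,\delta/2)$. Take a smooth even function $\chi_0$ that is nondecreasing on $[0,\infty)$, zero on $[0,5\ell/4]$ and one on $[3\ell/2,\infty)$. Put
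\[
\chi(y)=\sum_i\chi_0(y_i-x_i),\qquad W=\chi+\frac{\epsilon}{4p\ell^2}J .
\]
Then $W(\theta^\star)\le\epsilon/4$, and $W\ge1$ outside $\mathcal O$. We have $\nabla\chi\cdot\nabla J\ge0$. On the supports of the functions $\psi(\cdot-z)$, we have $\nabla\chi=0$ and $\nabla J=y-z$. Therefore, on the set $\mathcal K$ of Lemma~\ref{lem:exit},
\[
\mathcal LW\le C_1+\frac{\epsilon}{4p\ell^2}\Big\{\frac12\sum_i\Sigma_{ii}(y)j''(y_i)-\Lambda|\nabla J|^2\Big\},
\]
with $C_1$ free of $K$ and $\Lambda$.

At a critical point of $J$ that is not a lattice point, each $j''(y_i)$ equals $1$ or $-K$, and at least one equals $-K$. For large $K$, the right side is therefore negative in a neighborhood of these points, whatever $\Lambda$ is. On the rest of $\mathcal K$, $|\nabla J|$ is bounded below, so a large $\Lambda$ makes the right side negative there too. By Lemma~\ref{lem:exit}, the chain leaves $\mathcal O$ with probability at most $\epsilon/2+o(1)$ as $Q\to0$. Since $|\hth_{t+1}-Y_t|\le C\sqrt{h_0}$, part (2) follows.

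\pf{Step 3: A pointwise inequality.}
Let $\theta$ range over a compact subset of $\Theta$, on which the constants may now depend. Write $G=G_h$ and $v(y)=h+\min\{1,\mathrm{dist}(y,\mathcal Z)^2\}$. The derivatives of $G$ of order $i=0,1,2$ are bounded by $Cv^{-(1+i)/2}$.

Let $u=|y-z|_z^2+h$ and $\widetilde G=-\beta(u)(y-z)$. For $u\le1$,
\begin{align*}
2\dv\widetilde G+|\widetilde G|_z^2&=-2p\beta(u)+(u-h)\{\beta(u)^2-4\beta'(u)\}\\
&\le b\{(5-2p)u^{-3/4}+bu^{-1/2}\},
\end{align*}
and $5-2p<0$. Near $z$ we also have $\|\Sigma(\theta)^{-1}-\Sigma(z)^{-1}\|\le C(|y-\theta|+\sqrt v)$, and the term $-\Lambda\nabla J$ contributes $O(v^{-1/2})$. Away from the anchors all terms are bounded. Hence, for all $y$,
\begin{equation}\label{eq:point}
\Psi(y):=2\dv G+G^\top\Sigma(\theta)^{-1}G\le-cv^{-3/4}+Cv^{-1/2}+C|y-\theta|/v .
\end{equation}

\pf{Step 4: The risk.}
Let $\xi=f(x_1)-\theta$ and $X=\bar f-h\xi$, so that $X$ and $\xi$ are independent. By exchangeability, the risk equals
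\[
ph+2h\,\E\big[\xi^\top\Sigma(\theta)^{-1}G(X+h\xi)\big]+h^2\,\E\big[(G^\top\Sigma(\theta)^{-1}G)(X+h\xi)\big].
\]
The function $\sqrt v$ is $1$-Lipschitz and at least $\sqrt h$. So $v\ge v(X)/(1+|\xi|)^2$ on the segment from $X$ to $X+h\xi$. Expand the first expectation to first order in $h\xi$, and the second to order zero. Using $\E\xi=0$, $\E\xi\xi^\top=\Sigma(\theta)$ and the moment bounds, the risk is at most
\[
ph+h^2\E\Psi(X)+Ch^3\E v(X)^{-3/2}\le ph+h^2\,\E\big[\Psi(X)+Cv(X)^{-1/2}\big].
\]
Distinguishing whether $|X-\theta|\le h^{1/3}$, we get $|X-\theta|/v(X)\le v(X)^{-2/3}+h^{-2}|X-\theta|^4$. The last term has bounded expectation. The function $-cv^{-3/4}+Cv^{-2/3}+Cv^{-1/2}$ is bounded above on $v>0$. By \eqref{eq:point}, the risk is at most $ph+Ch^2$, which is part (1). \done

\section{Proof of Corollaries}

\pf{Proof of Corollary~\ref{cor:life}.}
If $T<\eta n^\alpha$, the first $T$ sample sizes can be continued to a nondecreasing schedule with $Q\le\eta$, and Theorem~\ref{thm:upper} applies. For the converse, translate so that $\theta^\star=0$ and take $R=\delta$. Every $1$-block is regular and has $4n+1$ generations. Inequality \eqref{eq:survive} gives $ca\,n^{1-\alpha}\lfloor T/(4n+1)\rfloor\le\log(1/a)$, and hence $T\le Cn^\alpha$. \done

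\end{document}
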